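# The Jumps of Monotone Mappings: a Sharp Comparison with Convex Functions in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal monotone and maximal cyclically monotone mappings on $\mathbb R^n$ obey the same continuity law. We show that for $n\ge3$ their discontinuities are nevertheless different, and we measure the difference. Let $\theta$ be nondecreasing and positive on $(0,\infty)$, with $\theta(0)=0$. For $n\ge 3$, every maximal monotone mapping $\Gamma$ admits, near each interior point of its domain, a convex function $f$ and a constant $C$ with
$$\operatorname{diam}\Gamma(x)\le \operatorname{diam}\partial f(x)\le C\,\theta(\operatorname{diam}\Gamma(x))$$
if and only if $\int_0^1dt/\theta(t)<\infty$. For mappings with values in the unit ball, the best constant is this integral, up to factors depending only on $n$. In particular, some maximal monotone mapping on $\mathbb R^3$ has jumps comparable with those of no convex subdifferential.

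*Keywords:* Maximal monotonicity, cyclic monotonicity, singularities of convex functions, Osgood condition, equilibrium problems

## 1. Introduction and notation

Given a convex set $K$ and a maximal monotone mapping $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$, consider the variational inequality
$$\text{Find } a\in K \text{ such that } \sup_{a^*\in\Gamma(a)}\langle a^*,x-a\rangle\ge0\quad\forall x\in K. \tag{Vip}$$
Convex optimization corresponds to $\Gamma=\partial f$, that is, to maximal cyclically monotone mappings.

Crouzeix and Ocaña Anaya [6, Theorems 5.1–5.3] characterize both kinds of maximality by the same continuity conditions. At an interior point $a$ of the domain, $\Gamma(a)$ is in both cases the closed convex hull of the limits of nearby values. Hence $\operatorname{diam}\Gamma(a)$ is the size of the discontinuity at $a$.

How far does this parallel extend? One may hope that the discontinuities of a monotone mapping are those of some convex subdifferential. We test a weak form of this hope, which retains only their location and approximate size:
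$$\text{Find } f \text{ convex such that } \operatorname{diam}\Gamma(x)\le\operatorname{diam}\partial f(x)\le C\,\theta(\operatorname{diam}\Gamma(x))\ \text{ for all } x \text{ near } a. \tag{Jp}$$
For $n=1$ one can take $\theta(t)=t$ and $C=1$. For $n\ge3$ the answer depends on
$$I(\theta)=\int_0^1\frac{dt}{\theta(t)}\in(0,\infty].$$
Let $C_n(\theta)$ be the infimum of the constants $C$ for which (Jp) is solvable at every point, for every maximal monotone $\Gamma$ with values in the unit ball. We shall prove that
$$\frac{I(\theta)}{576}\le C_n(\theta)\le 4608\,n^{3/2}I(\theta)\qquad(n\ge3). \tag{1}$$
When $I(\theta)=\infty$, a single mapping defeats all constants. This happens for $\theta(t)=t$, and also when $\theta(t)=t\log(1/t)$ near $0$.

The examples giving the lower bound are built in Section 3. The upper bound, valid in every dimension, is proved in Sections 4 and 5. Section 6 gives a consequence for equilibrium problems. We claim no lower bound for $n=2$, and we do not determine the optimal dependence on $n$.

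Throughout, $|\cdot|$ is the Euclidean norm, $e_1,\dots,e_n$ is the canonical basis, and smooth means $C^\infty$. We abbreviate upper semicontinuous to usc. Second differences are denoted by
$$\Delta_hf(x)=f(x+h)+f(x-h)-2f(x).$$

## 2. Jumps: definitions

Let $\Gamma$ be maximal monotone and $x\in\operatorname{int}(\operatorname{dom}\Gamma)$. The *jump along* $h$ and the *size of the jump* at $x$ are
$$\omega_\Gamma(x,h)=\max_{x^*,y^*\in\Gamma(x)}\langle x^*-y^*,h\rangle,\qquad d_\Gamma(x)=\max_{|h|=1}\omega_\Gamma(x,h)=\operatorname{diam}\Gamma(x).$$
For a convex function $f$, finite near $x$, we write $\omega_f$ and $d_f$ for the corresponding quantities of $\partial f$. Thus
$$\omega_f(x,h)=f'(x,h)+f'(x,-h)=\lim_{t\downarrow0}\frac{\Delta_{th}f(x)}{t}. \tag{2}$$

**Definition 2.1.** A *gauge* is a nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. A *$\theta$-model of $\Gamma$ at $a$* is a finite convex function $f$, defined near $a$, such that $d_\Gamma\le d_f\le\theta(d_\Gamma)$ on a neighbourhood of $a$.

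We use three known facts.

- **(F1)** On the interior of its domain, a maximal monotone mapping has compact convex values and is locally bounded and usc [6, Sections 4 and 5]. In particular, $d_\Gamma$ is usc there.
- **(F2)** Let $\Sigma$ be maximal monotone and let $V\subset\operatorname{dom}\Sigma$ be an open ball. A monotone mapping which contains $\Sigma$ on $V$ coincides with it on $V$. This follows from [6, Theorem 5.1], applied to the restriction of $\Sigma$ to $V$.
- **(F3)** If $B\subset\mathbb R^n$ is compact and convex, a nonempty monotone subset of $\mathbb R^n\times B$ has a maximal monotone extension with values in $B$. A maximal monotone mapping with bounded range has domain $\mathbb R^n$. See [7] and [4, Chapter II], applied to the inverse mapping.

## 3. The lower bound

In this section $n\ge3$, and $\mathbb R^2$ is identified with the span of $e_1,e_2$. For a compact rectangle $R\subset[0,\frac18]^2$, let $\mathcal M(R)$ be the class of maximal monotone mappings on $\mathbb R^n$ such that
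$$\Gamma(\mathbb R^n)\subset R+[0,\tfrac12]e_3,\qquad \Gamma(0)\subset R.$$
These mappings are everywhere defined, with values in the unit ball.

A finite nonempty family of pairs $(y_i,\Sigma_i)\in\mathbb R^2\times\mathcal M(R)$ is called *separated* if
$$\langle x^*-y^*,y_i-y_k\rangle>0\quad\text{whenever } i\ne k,\ x^*\in\Sigma_i(0),\ y^*\in\Sigma_k(0).$$
The third dimension allows infinitely many such families to accumulate at one point.

**Lemma 3.1.** *For each $j\ge1$, let $(y_{ji},\Sigma_{ji})_i$ be a separated family in $\mathbb R^2\times\mathcal M(R)$. Choose $\rho_j>0$ with $\rho_j|y_{ji}|\le16^{-j}/8$ for all $i$, and put $a_{ji}=\rho_jy_{ji}+4^{-j}e_3$. Then there is $\Gamma\in\mathcal M(R)$ such that, for each $(j,i)$,*
$$\Gamma(a_{ji}+x)=\Sigma_{ji}(x)+4^{-j}e_3\quad\text{for all } x \text{ near } 0. \tag{3}$$

**Proof.** Put $K_{ji}=\Sigma_{ji}(0)+4^{-j}e_3$. For $l>j$, $x^*\in K_{ji}$ and $y^*\in K_{lk}$,
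$$\langle x^*-y^*,a_{ji}-a_{lk}\rangle\ge(4^{-j}-4^{-l})^2-\tfrac1416^{-j}\ge\tfrac1416^{-j}.$$
For $l=j$ and $i\neq k$, this product has a positive minimum, by separation and compactness. Hence there are numbers $0<\mu_j\le16^{-j}/8$ such that the product is at least $\mu_j+\mu_l$ whenever $(j,i)\ne(l,k)$.

By (F1), there is an open ball centred at $a_{ji}$, of radius at most $\mu_j/4$, on which the values of $\Sigma_{ji}(\cdot-a_{ji})+4^{-j}e_3$ lie within $\mu_j/4$ of $K_{ji}$. Let $G$ be the union of the graphs of these restrictions. Its values lie in $R+[0,\frac12]e_3$.

All the points and values involved belong to the unit ball. The perturbation therefore changes each of the above products by at most $\mu_j+\mu_l$, and $G$ is monotone. Extend $G$ by (F3) to a maximal monotone $\Gamma$ with values in $R+[0,\frac12]e_3$. Then (F2) gives (3).

Finally, let $x^*\in\Gamma(0)$. For each $j$ choose an index $i$ and $x_j^*\in K_{ji}$. We have
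$$\langle x_j^*-x^*,4^ja_{ji}\rangle\ge0,\qquad 4^ja_{ji}\to e_3,\qquad\langle x_j^*,e_3\rangle\to0.$$
Thus $\langle x^*,e_3\rangle\le0$, and so $x^*\in R$. $\square$

Fix a gauge $\theta$. For $0<\alpha\le\frac18$ and $m>0$, consider the following property.

> $\mathcal P(\alpha,m)$: for every $\beta\in(0,\alpha]$ there is $\Gamma\in\mathcal M([0,\alpha]\times[0,\beta])$ such that every $\theta$-model $f$ of $\Gamma$ at $0$ satisfies $\omega_f(0,e_2)\ge m\beta$.

The next lemma shows that the forced amplification $m$ increases from one scale to the next.

**Lemma 3.2.** *Property $\mathcal P(\alpha,1)$ always holds. If $\mathcal P(\alpha/4,m)$ holds and $N$ is an integer with*
$$N\ge\max\Big\{4,\ \frac{16\,\theta(2\alpha)}{m\alpha}\Big\},$$
*then $\mathcal P\big(\alpha,m(1+\frac1{4N})\big)$ holds.*

**Proof.** i) Let $\Gamma$ be the subdifferential of $x\mapsto\beta\max\{x_2,0\}$, and let $f$ be a $\theta$-model at $0$. The restriction of $f$ to the hyperplane $x_2=0$ is differentiable at a dense set of points near $0$. At these points $\partial f$ is a segment parallel to $e_2$, of length at least $\beta$. Since $\partial f$ is closed and locally bounded, $\omega_f(0,e_2)\ge\beta$. This proves $\mathcal P(\alpha,1)$.

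ii) For the second assertion, fix $\beta\in(0,\alpha]$ and put
$$\beta'=\frac{\beta}{N+1}\Big(1+\frac1{2N}\Big),\qquad \tau=\frac{4\beta}{N\alpha}.$$
Then $\beta'<\beta/N\le\alpha/4$. Let $\Sigma\in\mathcal M([0,\alpha/4]\times[0,\beta'])$ be given by $\mathcal P(\alpha/4,m)$. For $i=1,\dots,N$, consider the pairs
$$\Big((0,i),\ \Sigma+\frac{(i-1)\beta}{N}e_2\Big),\qquad \Big((\tau,i+1),\ \Sigma+\frac{3\alpha}4e_1+\frac{(i-1)\beta}{N}e_2\Big). \tag{4}$$
They form two parallel staircases, the second shifted by one step. All these mappings belong to $\mathcal M([0,\alpha]\times[0,\beta])$.

This family is separated. Within one staircase, this follows from $\beta'<\beta/N$. Now compare step $i$ of the first staircase with step $k$ of the second, and put $l=k+1-i$. The first coordinates contribute at least $\tau\alpha/2=2\beta/N$ to the product. The second coordinates contribute $lq$, for some $q\in[(l-2)\beta/N,\,l\beta/N]$. This is nonnegative unless $l=1$, in which case it is at least $-\beta/N$.

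Apply Lemma 3.1, using the family (4) for every $j$, and call the resulting mapping $\Gamma$.

iii) Let $f$ be a $\theta$-model of $\Gamma$ at $0$. Put $W_k=\omega_f(0,e_k)$ for $k=1,2$. Since $d_\Gamma(0)\le2\alpha$, we have $W_1\le\theta(2\alpha)$.

Fix $\varepsilon>0$, take $j$ large, and consider
$$g(y)=\rho_j^{-1}f(\rho_jy+4^{-j}e_3)$$
near the rectangle $[0,\tau]\times[1,N+1]$. By upper semicontinuity of $\partial f$ at $0$, the left and right derivatives of $g$ in $y_k$ on this rectangle lie in an interval of length $W_k+\varepsilon$. For $k=2$, write this interval as $[q_0,q_0+W_2+\varepsilon]$.

By (3), each function $f(a_{ji}+\cdot)$ is a $\theta$-model of $\Sigma$ at $0$. Thus the derivative of $g$ in $y_2$ jumps by at least $b=m\beta'$ at each of the $2N$ points in (4). For $1\le i\le N$ and almost every $t\in(i,i+1)$, it follows that
$$\partial_2g(0,t)\ge q_0+ib,\qquad \partial_2g(\tau,t)\le q_0+W_2+\varepsilon-(N-i+1)b.$$
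Subtracting and integrating over $[1,N+1]$ gives
$$
\begin{aligned}
N\big((N+1)b-W_2-\varepsilon\big)&\le[g(\tau,1)-g(0,1)]-[g(\tau,N+1)-g(0,N+1)]\\
&\le\tau(W_1+\varepsilon).
\end{aligned}
$$
Letting $\varepsilon\to0$, we obtain
$$W_2\ge m\beta\Big(1+\frac1{2N}\Big)-\frac{4\beta\,\theta(2\alpha)}{\alpha N^2}\ge m\beta\Big(1+\frac1{4N}\Big).\qquad\square$$

**Theorem 3.3 (Lower bound).** *Let $n\ge3$ and let $\theta$ be a gauge. If $0<C<I(\theta)/576$, there is a maximal monotone mapping on $\mathbb R^n$, with values in the unit ball, which has no $C\theta$-model at $0$. If $I(\theta)=\infty$, one mapping has this property for all $C>0$.*

**Proof.** i) Assume that every mapping in $\mathcal M([0,\frac18]^2)$ has a $\theta$-model at $0$. We show that $I(\theta)\le576$. Applied to the gauge $C\theta$, this proves the first assertion.

Under our assumption, $\mathcal P(\alpha,m)$ implies $m\alpha\le\theta(2\alpha)$, by the choice $\beta=\alpha$. Consequently, if $\mathcal P(\alpha/4,m)$ holds, the number $\nu=16\,\theta(2\alpha)/(m\alpha)$ is at least $4$. Take $N=\lceil\nu\rceil$, so that $4N+1\le6\nu$. Lemma 3.2 gives $\mathcal P(\alpha,m')$ with
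$$\frac1m-\frac1{m'}=\frac1{m(4N+1)}\ge\frac{\alpha}{96\,\theta(2\alpha)}. \tag{5}$$

Put $\alpha_k=4^{-k}/2$. Start from $\mathcal P(\alpha_{p+1},1)$ and apply (5) successively at $\alpha_p,\dots,\alpha_1$. The left sides add up to less than $1$, whatever $p$ is. Splitting $(0,1]$ at the points $4^{-k}$, we conclude that
$$I(\theta)\le6\sum_{k\ge1}\frac{\alpha_k}{\theta(2\alpha_k)}\le576.$$

ii) Let $I(\theta)=\infty$. By i), for every $j$ there is $\Sigma_j\in\mathcal M([0,\frac18]^2)$ with no $j\theta$-model at $0$. Apply Lemma 3.1 to the one-element families $(0,\Sigma_j)$. If the resulting mapping had a $C\theta$-model $f$ at $0$, then $f(4^{-j}e_3+\cdot)$ would be a $j\theta$-model of $\Sigma_j$ at $0$ for large $j$. This is a contradiction. $\square$

## 4. Monotone sets with values in a box

The upper bound will come from a monotone set in a space of much larger dimension. We need an estimate whose constant is independent of that dimension.

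We use the following standard result on uniformly elliptic equations [9, Chapters 6, 13 and 15]. Let $B:\mathbb R^N\to\mathbb R^N$ be smooth, Lipschitz and strongly monotone. Let $Q$ be smooth and $\varepsilon>0$. On a ball, the equation
$$\varepsilon u-\operatorname{div}B(\nabla u)=Q$$
has a smooth solution with any prescribed smooth boundary values. Moreover, a locally bounded family of smooth solutions has locally bounded derivatives of every order.

Step ii) below is Korevaar's concavity maximum principle [10], adapted to the whole space. When $A$ is a gradient, the trace inequality in step iv) is a real form of the subsolution condition for Donaldson's $J$-equation [8], [5].

**Lemma 4.1.** *Let $t_i,L_i>0$ satisfy $\sum_{i=1}^Nt_i/L_i\le1$. Let $A:\mathbb R^N\to\mathbb R^N$ be smooth, Lipschitz and monotone, with $|A_i|\le t_i$. For every $r>0$ there is a smooth convex function $F$ such that, on the ball $|x|\le r$, the mapping $\nabla F-A$ is monotone and $|\partial_iF|\le8L_i$.*

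**Proof.** Put $D=\prod_i[-L_i,L_i]$. Choose a smooth $Q\ge0$, with Hessian between two positive multiples of the identity, such that
$$Q(0)=0,\qquad Q\le1\text{ on }D,\qquad Q\ge4\text{ outside }2D.$$
For instance, add a small multiple of $|y|^2$ to a large multiple of a mollification of $\operatorname{dist}(y,\frac32D)^2$. Since $Q$ grows quadratically, we can fix $\varepsilon>0$ so small that
$$y_0\in D,\quad Q(y)\le3+\varepsilon r|y-y_0|\quad\Longrightarrow\quad\varepsilon r|y-y_0|<1. \tag{6}$$

i) Let $B=A+\eta\,\mathrm{Id}$, with $0<\eta\le1$. Solve the equation on a ball with boundary values $Q/\varepsilon$, and put
$$w=\varepsilon u-Q=\operatorname{div}B(\nabla u)=\operatorname{tr}\big(DB(\nabla u)D^2u\big).$$
At an interior minimum of $w$ we have $\varepsilon D^2u\ge D^2Q$, so $w\ge0$ there. At an interior maximum we have $\varepsilon D^2u\le D^2Q$. Hence
$$0\le w\le c, \tag{7}$$
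with $c$ independent of $\eta$ and of the ball. Letting the radius tend to infinity gives a smooth solution on $\mathbb R^N$ satisfying (7).

ii) We show that $u$ is convex. For $0<\lambda<1$, put
$$\Phi(y,y')=2u(\bar y)-\lambda u(y/\lambda)-\lambda u(y'/\lambda),\qquad \bar y=\tfrac12(y+y').$$
Strong convexity and $Q(0)=0$ give $\lambda Q(y/\lambda)\ge Q(y)+c_\lambda|y|^2$ for some $c_\lambda>0$. Therefore
$$\varepsilon\Phi(y,y')\le2w(\bar y)-\lambda w(y/\lambda)-\lambda w(y'/\lambda)-c_\lambda(|y|^2+|y'|^2), \tag{8}$$
and $\Phi$ attains its maximum.

At a maximum point, the gradients of $u$ at $\bar y$, $y/\lambda$ and $y'/\lambda$ coincide. Moving $y$ and $y'$ together also gives
$$2D^2u(\bar y)\le\lambda^{-1}\big(D^2u(y/\lambda)+D^2u(y'/\lambda)\big).$$
Take the trace against the common matrix $DB(\nabla u)$, whose symmetric part is positive. This yields
$$2w(\bar y)\le\lambda^{-1}\big(w(y/\lambda)+w(y'/\lambda)\big).$$
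By (7) and (8), $\varepsilon\max\Phi\le2c(\lambda^{-1}-\lambda)$. Letting $\lambda\to1$ proves that $u$ is convex.

iii) Convexity and (7) give $|\nabla u|\le c'$ on $D$, with $c'$ independent of $\eta$. By the divergence theorem, the mean of $w$ over $D$ is at most
$$\sum_i\frac{t_i+\eta c'}{L_i}.$$
Fix $\eta$ so that this is at most $2$. Then $\varepsilon u(y_0)\le3$ for some $y_0\in D$.

If $|\nabla u(y)|\le r$, convexity gives
$$w(y)+Q(y)=\varepsilon u(y)\le3+\varepsilon r|y-y_0|.$$
By (6), $w(y)+Q(y)<4$. Since $\operatorname{tr}D^2u\ge0$, we have proved
$$|\nabla u(y)|\le r\quad\Longrightarrow\quad Q(y)<4\ \text{ and }\ \operatorname{tr}\big(DA(\nabla u(y))D^2u(y)\big)<4. \tag{9}$$

iv) Put $u_\kappa=u+\kappa|y|^2$. Since $u$ is convex and grows quadratically, the sets $\{|\nabla u_\kappa|\le r\}$, $\kappa\ge0$, lie in one compact set. The strict inequalities in (9) therefore hold for $u_\kappa$ when $\kappa>0$ is small.

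Let $F=4u_\kappa^*$, where $u_\kappa^*$ is the Fenchel conjugate. This function is smooth and convex. For $|x|\le r$, write $x=\nabla u_\kappa(y)$ and $H=D^2u_\kappa(y)$. Then $\nabla F(x)=4y\in8D$.

Let $S$ be the symmetric part of $DA(x)$. The matrix $H^{1/2}SH^{1/2}$ is positive semidefinite, with trace less than $4$. Hence $S\le4H^{-1}=D^2F(x)$, and $\nabla F-A$ is monotone on the ball. $\square$

**Proposition 4.2.** *Let $t_i,L_i>0$ satisfy $\sum_it_i/L_i\le1$, and let $G\subset\mathbb R^N\times\prod_i[-t_i,t_i]$ be nonempty and monotone. There is a convex function $F:\mathbb R^N\to\mathbb R$, with $F(0)=0$, such that*
$$|F(X)-F(X')|\le8\sum_iL_i|X_i-X_i'|\qquad\text{for all } X,X',$$
*and*
$$\Delta_HF(X)\ge\langle Z-Z',H\rangle\qquad\text{for all } (X,Z),(X,Z')\in G,\ H\in\mathbb R^N. \tag{10}$$

**Proof.** Extend $G$ by (F3), and take the selection of least norm, which is Borel. Convolve it with a smooth probability density supported in the ball of radius $1/j$. The resulting mapping $A_j$ satisfies the hypotheses of Lemma 4.1. Moreover, for a constant $c$ independent of $j$,
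$$\langle A_j(X')-Z,X'-X\rangle\ge-c/j\qquad\text{for all }(X,Z)\in G,\ X'\in\mathbb R^N. \tag{11}$$

Let $F_j$ be given by the lemma with $r=j$, normalized by $F_j(0)=0$. A subsequence converges locally uniformly to a convex function $F$ with the required Lipschitz bound. For fixed $X,H$ and large $j$,
$$\Delta_HF_j(X)\ge\int_0^1\langle A_j(X+tH)-A_j(X-tH),H\rangle\,dt.$$
The integrand is nonnegative. By (11), it is also at least $\langle Z-Z',H\rangle-2c/(jt)$. Fatou's lemma gives (10). $\square$

## 5. The upper bound

We introduce one vector variable for each dyadic size of jump. Where the jumps of $\Gamma$ are small, we average in the variables belonging to the larger sizes. The hypothesis $\sum t_i/L_i\le1$ then becomes the condition $I(\theta)<\infty$.

**Theorem 5.1 (Upper bound).** *Let $n\ge1$ and let $\theta$ be a gauge with $I(\theta)<\infty$. Let $\Gamma$ be maximal monotone, and let $V\subset\operatorname{dom}\Gamma$ be a nonempty bounded open set such that $\Gamma(V)$ lies in the unit ball. There is a convex function $f:\mathbb R^n\to\mathbb R$ such that, for all $x\in V$ and $h\in\mathbb R^n$,*
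$$\omega_f(x,h)\ge\omega_\Gamma(x,h),\qquad d_f(x)\le4608\,n^{3/2}I(\theta)\,\theta(d_\Gamma(x)).$$

**Proof.** i) *The scales.* For $k\ge1$, put
$$\lambda_k=\min_{1\le j\le k}(\tfrac34)^{k-j}\theta(2^{-j}),\qquad \ell_k=288\,n^{3/2}I(\theta)\lambda_k.$$
Then $\lambda_k\le\theta(2^{-k})$ and $\lambda_{k+1}\le\frac34\lambda_k$. Also,
$$\sum_{k\ge1}\frac{2^{-k}}{\lambda_k}\le\sum_{j\ge1}\frac{2^{-j}}{\theta(2^{-j})}\sum_{i\ge0}(\tfrac23)^i\le6I(\theta). \tag{12}$$
In particular, $\ell=\sum_k\ell_k$ is finite and $\sum_{k>m}\ell_k\le4\ell_{m+1}$.

ii) *Smooth approximations.* Put $T=\Gamma+\mu\,\mathrm{Id}$, where $\mu>0$ is so small that the values of $T$ on $V$ have norm at most $2$. The mappings $T$ and $\Gamma$ have the same jumps. By (F1), the sets
$$U_0=V,\qquad U_k=\{x\in V:d_\Gamma(x)<2^{-k}\}\quad(k\ge1)$$
form a decreasing sequence of open sets.

If $a\in U_k$ and $a^*\in T(a)$, then $T(x)$ lies within $2^{-k}$ of $a^*$ for all $x$ near $a$. A partition of unity therefore gives a smooth $g_k:U_k\to\mathbb R^n$ with
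$$|g_k(x)-x^*|\le2^{-k}\qquad(x\in U_k,\ x^*\in T(x)).$$

Take countably many smooth functions $\chi_i\ge0$, compactly supported in $U_k$, whose positivity sets cover $U_k$. Put $s_k=\sum_i\varepsilon_i\chi_i$ with $\varepsilon_i>0$, so that $\{s_k>0\}=U_k$. For small enough $\varepsilon_i$, the functions $s_k$ and $s_kg_k$, extended by zero, are of class $C^2$ with arbitrarily small $C^2$ norms.

We can thus arrange that $9\operatorname{Lip}(s_k)^2\le\mu2^{-k}$ and that, for $|\xi_k|\le1$, the mapping
$$\varphi_k(x,\xi_k)=s_k(x)^2\big(g_k(x)+\xi_k\big)$$
and its first two derivatives in $x$ are bounded by $2^{-k}$ on $\mathbb R^n$. Outside $U_k$, both $\varphi_k$ and $D_x\varphi_k$ vanish.

iii) *A monotone set in $(\mathbb R^n)^{p+1}$.* Fix $p\ge1$. Consider all data
$$x\in V,\qquad x^*\in T(x),\qquad v_1,\dots,v_p\ \text{ with }\ |v_k-x^*|\le2^{1-k}.$$
Put $v_0=0$ and $v_{p+1}=x^*$. For $1\le k\le p+1$, define
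$$X_k=x+\sum_{j=k}^ps_j(x)^2v_j,\qquad Z_k=v_k-v_{k-1}. \tag{13}$$
Then $|v_k|\le3$ and $|Z_k|\le6\cdot2^{-k}$. Let $G$ be the set of all pairs $(X,Z)$ obtained in this way.

For two sets of data, summation by parts gives
$$\langle Z-Z',X-X'\rangle=\langle x^*-x'^*,x-x'\rangle+\sum_{j=1}^p\langle v_j-v_j',\,s_j(x)^2v_j-s_j(x')^2v_j'\rangle.$$
The first term is at least $\mu|x-x'|^2$. The identity
$$\langle v-v',s^2v-s'^2v'\rangle=|sv-s'v'|^2-(s-s')^2\langle v,v'\rangle$$
bounds the $j$th term of the sum from below by $-\mu2^{-j}|x-x'|^2$. Hence $G$ is monotone.

Apply Proposition 4.2, assigning the numbers $t=6\cdot2^{-k}$ and $L=36nI(\theta)\lambda_k$ to each of the $n$ coordinates of block $k$. Its hypothesis holds by (12). We obtain a convex function $F$ satisfying (10), $F(0)=0$ and
$$|F(X)-F(X')|\le\sum_k\ell_k|X_k-X_k'|. \tag{14}$$

iv) *Averaging and the lower estimate.* Let $\pi_k$ be a smooth probability density supported in $|\xi_k|\le2^{-k}$. For $x\in\mathbb R^n$, put
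$$X_k(x,\xi)=x+\sum_{j=k}^p\varphi_j(x,\xi_j),$$
$$f_p(x)=\int F(X(x,\xi))\prod_{j=1}^p\pi_j(\xi_j)\,d\xi+\frac\ell2|x|^2.$$
Each $X_k$ is $2$-Lipschitz in $x$, with second derivative bounded by $1$. Taylor's formula and (14) give
$$\Delta_h\big[F(X(\cdot,\xi))\big](x)\ge\Delta_HF(X(x,\xi))-\ell|h|^2,\qquad H=D_xX(x,\xi)h. \tag{15}$$
Thus $\Delta_hf_p\ge0$ everywhere, and $f_p$ is convex.

Let $x\in V$, and let $m\le p$ be the largest index with $x\in U_m$. Given $x^*\in T(x)$, choose in (13)
$$v_j=g_j(x)+\xi_j\quad(1\le j\le m),\qquad v_j=x^*\quad(j>m).$$
These data are admissible. They give $X=X(x,\xi)$, independently of $x^*$. The only block of $Z$ which depends on $x^*$ is $Z_{m+1}=x^*-v_m$. Moreover, $H_{m+1}=h$. It follows from (10) and (15) that
$$\Delta_hf_p(x)\ge\omega_\Gamma(x,h). \tag{16}$$

v) *The upper estimate.* Now fix any $m\ge0$ and $x\in U_m$, and let $p\ge m$. Fix $\xi_j$ for $j>m$. The blocks $X_{>m}$ do not depend on $\xi_1,\dots,\xi_m$. For $x'$ near $x$, put
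$$\Psi(x')=\int F\big(X_{\le m}(x',\xi),X_{>m}(x,\xi)\big)\prod_{j\le m}\pi_j(\xi_j)\,d\xi_1\cdots d\xi_m.$$
For $m=0$ this is a constant. Otherwise $s_1,\dots,s_m$ are positive near $x$, and we can take $Y=X_{\le m}(x',\xi)$ as the integration variable. Writing $Y_{m+1}=X_{m+1}(x',\xi)$, we get
$$\Psi(x')=\int F\big(Y,X_{>m}(x,\xi)\big)\prod_{j\le m}s_j(x')^{-2n}\,\pi_j\Big(\frac{Y_j-Y_{j+1}}{s_j(x')^2}-g_j(x')\Big)\,dY.$$
Only the kernel depends on $x'$. It is of class $C^2$ in $x'$ near $x$, and has bounded support in $Y$. These bounds are independent of $p$ and $\xi_{>m}$, and (14) gives a uniform bound for $F$ on this support. Hence $|\Delta_h\Psi(x)|\le c|h|^2$ for small $h$.

By (14), replacing $X_{>m}(x,\xi)$ by $X_{>m}(x',\xi)$ changes $F$ by at most $2|x'-x|\sum_{k>m}\ell_k$. Integrating in the remaining variables yields
$$\Delta_hf_p(x)\le16\,\ell_{m+1}|h|+c_{x,m}|h|^2\qquad(|h|\le r_{x,m}), \tag{17}$$
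where $c_{x,m}$ and $r_{x,m}>0$ do not depend on $p$.

vi) *The limit.* By (14), the functions $f_p$ are uniformly bounded and Lipschitz on bounded sets. A subsequence converges locally uniformly to a convex function $f$, which inherits (16) and (17). By (2),
$$\omega_f\ge\omega_\Gamma\ \text{ on } V,\qquad d_f\le16\,\ell_{m+1}\ \text{ on } U_m.$$

If $d_\Gamma(x)=0$, then $x$ belongs to every $U_m$, and so $d_f(x)=0$. Otherwise, take the largest $m$ with $x\in U_m$. Then $d_\Gamma(x)\ge2^{-m-1}$, whence $\lambda_{m+1}\le\theta(d_\Gamma(x))$. This is the required bound. $\square$

Theorems 3.3 and 5.1 prove (1). They also give the following characterization.

**Corollary 5.2.** *Let $n\ge3$ and let $\theta$ be a gauge. The following are equivalent.*

1. *At each interior point of its domain, every maximal monotone mapping on $\mathbb R^n$ has a $C\theta$-model for some $C>0$.*
2. $\int_0^1dt/\theta(t)<\infty$.

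**Proof.** Theorem 3.3 shows that 1 implies 2. Conversely, by (F1), the values of $\Gamma$ near the given point have norm at most some $M\ge1$. Apply Theorem 5.1 to $\Gamma/M$, multiply the resulting function by $M$, and use $\theta(t/M)\le\theta(t)$. $\square$

For instance, when $n\ge3$, a gauge equal to $t\log^\alpha(1/t)$ near $0$ satisfies condition 1 exactly when $\alpha>1$. For $0<\varepsilon<1$ and $\theta(t)=\max\{t,\varepsilon\}$ on $(0,\infty)$, estimate (1) shows that $C_n(\theta)$ has order $1+\log(1/\varepsilon)$.

Two earlier lines of work are close to these results.

i) Zajíček [12] proved that the points where a monotone mapping is multivalued can be covered by countably many Lipschitz hypersurfaces. For convex functions, he showed that the hypersurfaces can be taken to be graphs of differences of convex functions [13]. Veselý [11] refined the covering for monotone mappings by conditions of finite convexity. Alberti and Ambrosio [1] studied the rectifiability of the singular sets and the distributional derivative.

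Theorem 5.1 identifies the set where $\Gamma$ is multivalued, locally in the interior of the domain, with the set where one convex function is not differentiable. Its main content is the simultaneous control of the sizes of all the jumps. To our knowledge, neither this control nor the obstruction in Theorem 3.3 has appeared in the literature.

ii) The decomposition of Asplund [2], developed by Borwein and Wiersma [3], splits off a convex subdifferential and leaves an acyclic monotone remainder. Theorem 3.3 limits every splitting of this kind, whether or not the remainder is monotone.

Indeed, let $\Gamma$ be the mapping which defeats all constants for $\theta(t)=t$. Suppose that $\Gamma=\partial f+A$ near $0$, with $f$ finite and convex, and that $\operatorname{diam}A(x)\le c\,d_\Gamma(x)$ for some $c<1$. Then
$$(1-c)\,d_\Gamma\le d_f\le d_\Gamma,$$
so $f/(1-c)$ is a model for a linear gauge. This is impossible. Thus no convex subdifferential removes a fixed proportion of every jump of $\Gamma$ near $0$. In particular, the remainder cannot be single-valued, even if it is allowed to be discontinuous.

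## 6. Equilibrium problems

Let $\gamma$ be a bifunction which vanishes on the diagonal, is convex in its second variable and usc in its first, and satisfies $\gamma(x,y)+\gamma(y,x)\le0$. In [6, Section 6], the associated equilibrium problem is reduced to (Vip) by passing to
$$\gamma'_x(h)=\lim_{t\downarrow0}\frac{\gamma(x,x+th)}{t}.$$
One might try to go further and confine the nonsmoothness of $\gamma'_x$ to a single convex function. For $n\ge3$ this fails, even if the direction $h$ may be transformed differently at each point.

**Proposition 6.1.** *For $n\ge3$ there is such a bifunction on $\mathbb R^n\times\mathbb R^n$ which admits, on no neighbourhood of $0$, a representation*
$$\gamma'_x(h)=f'(x,M(x)h)+\langle F(x),h\rangle\qquad\forall h\in\mathbb R^n,$$
*where $f$ is finite and convex, $F$ is any single-valued mapping, and $M(x)$ is an invertible matrix with $M$ and $M^{-1}$ bounded.*

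**Proof.** Let $\Gamma$ be the mapping of Theorem 3.3 which defeats all constants for $\theta(t)=t$, and put
$$\gamma(x,y)=\max_{x^*\in\Gamma(x)}\langle x^*,y-x\rangle.$$
The required properties of $\gamma$ follow from monotonicity and (F1).

Suppose that a representation exists. Adding the identities for $h$ and $-h$ gives
$$\omega_\Gamma(x,h)=\omega_f(x,M(x)h).$$
If $c$ bounds the norms of $M$ and $M^{-1}$, then $d_\Gamma\le c\,d_f\le c^2d_\Gamma$ near $0$. Hence $cf$ is a model of $\Gamma$ at $0$ for the gauge $c^2t$, a contradiction. $\square$

## References

[1] G. Alberti, L. Ambrosio: A geometrical approach to monotone functions in $\mathbb R^n$, Math. Z. 230 (1999) 259–316.

[2] E. Asplund: A monotone convergence theorem for sequences of nonlinear mappings, in: Nonlinear Functional Analysis, Proc. Sympos. Pure Math. 18, Amer. Math. Soc., Providence (1970) 1–9.

[3] J. Borwein, H. Wiersma: Asplund decomposition of monotone operators, SIAM J. Optim. 18 (2007) 946–960.

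[4] H. Brezis: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, Amsterdam (1973).

[5] T. C. Collins, G. Székelyhidi: Convergence of the $J$-flow on toric manifolds, J. Differential Geom. 107 (2017) 47–81.

[6] J.-P. Crouzeix, E. Ocaña Anaya: Maximality is nothing but continuity, J. Convex Analysis 17 (2010) 521–534.

[7] H. Debrunner, P. Flor: Ein Erweiterungssatz für monotone Mengen, Arch. Math. 15 (1964) 445–447.

[8] S. K. Donaldson: Moment maps and diffeomorphisms, Asian J. Math. 3 (1999) 1–15.

[9] D. Gilbarg, N. S. Trudinger: Elliptic Partial Differential Equations of Second Order, 2nd Ed., Springer, Berlin (1983).

[10] N. J. Korevaar: Convex solutions to nonlinear elliptic and parabolic boundary value problems, Indiana Univ. Math. J. 32 (1983) 603–614.

[11] L. Veselý: On the multiplicity points of monotone operators on separable Banach spaces, I and II, Comment. Math. Univ. Carolin. 27 (1986) 551–570 and 28 (1987) 295–299.

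[12] L. Zajíček: On the points of multiplicity of monotone operators, Comment. Math. Univ. Carolin. 19 (1978) 179–189.

[13] L. Zajíček: On the differentiation of convex functions in finite and infinite dimensional spaces, Czechoslovak Math. J. 29 (1979) 340–348.
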